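\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Dimensional Speed Limit for Bounded Quantum Controls,\\
and Its Sharpness for Gaussian Couplings\\ and Separated Drift Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
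We study the state-to-state control time of a $d$-level quantum system driven by one field
of amplitude at most $M$. For every drift and every control Hamiltonian $V$, this time is at
least $(\sqrt{2d-1}-\sqrt{\pi/2})/(M\|V\|)$. When $V$ is drawn from the Gaussian unitary
ensemble, and all but a small fixed fraction of the drift levels are separated by at least
$M(\ln d)^5/\sqrt d$, the bound is attained up to an absolute constant, with high probability.
No non-resonance or growth condition is needed. For such $V$, and for drift spectra growing like
$k^a$ with $a>1$, geometrically or faster, the control time therefore tends to zero exactly when
$M/\sqrt d\to\infty$. Under stronger separation and a mild non-resonance condition, we also
obtain the exact law for a random target: the best overlap at time
$\vartheta\sqrt{\pi d}/M$ converges to $\sin\min(\vartheta,\pi/2)$.
\end{abstract}

\setcounter{tocdepth}{2}
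\tableofcontents

\section{Introduction}

\subsection{Control time under a bounded field}

Let $H=\diag(\lambda_1,\dots,\lambda_d)$ and $V$ be Hermitian matrices, and let $M>0$. On the unit
sphere of $\CC^d$, consider the bilinear system
\begin{equation}\label{EQ_system}
i\frac{d}{dt}\psi(t)=\big(H+u(t)V\big)\psi(t),\qquad |u(t)|\le M,
\end{equation}
with a real, piecewise continuous control $u$. We write $\psi_u(t)$ for the solution issued from
$\psi$. The control time $\tau_M^{(d)}$ is the infimum of the times within which every unit
vector can be steered exactly to every other one.

Chambrion and Mendico \cite{CM} asked how the control time behaves as $d\to\infty$, for a given
drift spectrum and an isotropic random control operator. For $M=\infty$ they proved that it lies,
in probability, between multiples of $v_d^{-1/2}$ and $d^{3/2}v_d^{-1/2}$, where $v_d$ is the empirical
variance of the levels. It thus tends to zero for $\lambda_k=k^a$ with $a>3/2$, and for geometric or
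super-exponential spectra. Their upper bound rests on the rational independence of the eigenvalues of $V$
and says nothing about the size of the field.

We ask what remains of this speed-up when the field is bounded. Does a rapidly growing spectrum
still help, and how strong must the field be for the control time to vanish?

\subsection{The random framework}

When $M$ is finite the scale of $V$ matters, so an ensemble has to be fixed. We use the standard
isotropic one: $V$ is a \emph{GUE matrix} if its density is proportional to $\exp(-\frac d2\tr V^2)$.
Then $\E|V_{jk}|^2=1/d$, and $\|V\|\le3$ with probability at least $1-e^{-cd}$ for large $d$. The drift is
deterministic. We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|$ the operator norm.

\subsection{Main results}

The first result holds for every system.

\begin{theorem}[Dimensional speed limit]\label{THE_lower}
For all $d\ge2$, all Hermitian $H$ and $V\neq0$, and all $M>0$,
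\[
\tau_M^{(d)}\ \ge\ \frac{\sqrt{2d-1}-\sqrt{\pi/2}}{M\|V\|}.
\]
Moreover, for every initial state $\psi$, every $T\geq 0$ and a uniformly distributed unit vector $\varphi$,
\begin{equation}\label{EQ_overlap}
\E\sup_u|\langle\varphi,\psi_u(T)\rangle|\le\frac{\sqrt{\pi/2}+MT\|V\|}{\sqrt{2d-1}}.
\end{equation}
\end{theorem}

The matching upper bound asks only that most levels be distinguishable. Below, $\delta_0>0$ is a
small absolute constant, fixed in Proposition \ref{PRO_observability}.

\begin{assumption}[Separation at scale $\Delta$]\label{ASS_sep}
There is a set $G_0$ of at least $(1-\delta_0)d$ indices such that $|\lambda_j-\lambda_k|\ge\Delta>0$ for all
distinct $j,k\in G_0$.
\end{assumption}

The other levels are arbitrary. The gaps $\lambda_j-\lambda_k$ may coincide in any pattern, and there is no
bound on $\|H\|$.

\begin{theorem}[Sharp time estimate]\label{THE_upper}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, let $H$ satisfy
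Assumption \ref{ASS_sep}, let $V$ be a GUE matrix and let $M>0$. Then
\[
\PP\left(\frac{\sqrt d}{3M}\le\tau_M^{(d)}\le C\Big(\frac{\sqrt d}{M}+\frac{(\ln d)^5}{\Delta}\Big)\right)\ge1-\frac1d.
\]
In particular, $\tau_M^{(d)}$ is of order $\sqrt d/M$ whenever $M\le\Delta\sqrt d/(\ln d)^5$.
\end{theorem}

With a larger separation and few coincidences between gaps, the constant can be identified for a typical target.

\begin{assumption}[Wide separation and few resonances]\label{ASS_nr}
As $d\to\infty$, there are sets $G$ of $d-o(d)$ indices and numbers $\Delta$ with
$M=o(\Delta/\sqrt d)$ such that the levels indexed by $G$ are $\Delta$-separated. Moreover, the largest number of pairs
$j\ne k$ in $G$ whose gaps $\lambda_j-\lambda_k$ lie in one interval of length $\Delta$ is $o(d)$.
\end{assumption}

\begin{theorem}[Limit law of the best overlap]\label{THE_sine}
Let Assumption \ref{ASS_nr} hold and let $V$ be a GUE matrix. Let $\psi$ be a deterministic initial state, and let
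$\varphi$ be uniformly distributed and independent of $V$. For fixed $\vartheta>0$ and $T=\vartheta\sqrt{\pi d}/M$,
\[
\sup_u|\langle\varphi,\psi_u(T)\rangle|\ \xrightarrow{\ \PP\ }\ \sin\min(\vartheta,\pi/2).
\]
\end{theorem}

The time needed to reach a typical target with overlap $1-o(1)$ is then asymptotic to $\frac{\pi^{3/2}}2\frac{\sqrt d}M$.

\subsection{Illustrative examples}

Here $V$ is a GUE matrix and all statements hold in probability.

\paragraph{Polynomial spectra.}
For $\lambda_k=k^a$ with $a>0$, the indices $k\ge\delta_0d$ give Assumption \ref{ASS_sep} with $\Delta=c_ad^{a-1}$. Hence
\begin{equation}\label{EQ_poly}
\frac{\sqrt d}{3M}\le\tau_M^{(d)}\le C\frac{\sqrt d}M+C_a\,d^{1-a}(\ln d)^5.
\end{equation}
For a fixed field and $a>1/2$, the control time is of order $\sqrt d$. This includes the fully resonant harmonic
spectrum $a=1$. The last term of \eqref{EQ_poly} cannot be dropped: by Proposition \ref{PRO_bandwidth},
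$\tau_M^{(d)}=d^{o(1)}(\sqrt d/M+d^{1-a})$ in the whole range $M\le d^a$.

\paragraph{Geometric and super-exponential spectra.}
Suppose that $|\lambda_{k+1}|\ge q|\lambda_k|>0$ for some $q>1$ and all large $k$. This covers the uniformly geometric
and dominance classes of \cite{CM}. Assumption \ref{ASS_sep} holds with $\Delta=e^{cd}$ for some $c>0$, so the control time is of
order $\sqrt d/M$ for all $M\le e^{cd}$.

\paragraph{The threshold for vanishing control times.}
For these spectra, and for $k^a$ with $a>1$, we obtain
\[
\tau_M^{(d)}\to0\quad\Longleftrightarrow\quad M/\sqrt d\to\infty.
\]

\paragraph{The limit law.}
Let $M$ be fixed. For $k^a$ with an integer $a\ge2$, Assumption \ref{ASS_nr} holds with $\Delta=d^{2/3}$ and
$G=\{k\ge d^{2/3}\}$. Indeed, a pair is determined by its gap and by the divisor $j-k$ of that gap, so each integer is a gap at most
$d^{o(1)}$ times. For the geometric and super-exponential spectra above it holds with $\Delta=d$ and $G=\{k\ge\sqrt d\}$,
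since the size of a gap determines $\max(j,k)$ up to $O(1)$ choices.

\subsection{Contribution and position with respect to the literature}

For unbounded controls, estimates of the single-input control time go back to Agrachev and Chambrion \cite{AC}.
The graph-theoretic bounds of \cite{Ch} were evaluated on random systems in \cite{CM}. The decay of the control time at
$a=3/2$ was conjectured in \cite{CM2}, as a consequence of a conjecture on spanning trees. In the GUE model,
\eqref{EQ_poly} proves this decay and lowers the upper bound $d^{3/2-a}$ of \cite{CM} to $d^{1-a}(\ln d)^5$, with fields of
polynomial size.

For bounded controls, the usual speed limits divide a distance between states by a speed; see \cite{ARBR} and
\cite[Section 1.3.2]{Ch}. Those which hold uniformly in the drift are of order $1/(M\|V\|)$.
Dimension-dependent bounds come from counting \cite{PQSV,LM}. They involve the norm of the drift or the bandwidth
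of the field, and lose their force for rapidly growing spectra. Theorem \ref{THE_lower} gains a factor $\sqrt d$ and
involves neither quantity. Its proof bounds the growth rate of the Gaussian width of the reachable set.

The proof of Theorem \ref{THE_upper} draws on several known ideas: Lyapunov tracking of a reference
trajectory \cite{MRT}, the use of a constant field to break resonances \cite{CMSB}, the large sieve \cite{Ga}, and the separate
treatment of nearly sparse and spread vectors in random matrix theory \cite{LPRT}. The main new estimate is
Proposition \ref{PRO_observability}. It shows that a bounded number of constant pulses suffices to overcome every pattern of
resonances. Brouwer's theorem then turns a transfer of fixed accuracy into an exact one, with no logarithmic loss.

\subsubsection{Content of the paper}

Section \ref{SEC_prelim} collects the Gaussian tools and the perturbative estimates. Section \ref{SEC_obs} proves the
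observability estimate. Theorems \ref{THE_lower} and \ref{THE_upper} are proved in Section \ref{SEC_time}, and Theorem
\ref{THE_sine} in Section \ref{SEC_law}.

\section{Mathematical Framework and Preliminaries}\label{SEC_prelim}

Inner products are linear in the second variable. Unless stated otherwise, $c$ and $C$ are positive absolute constants.
Except in Lemma \ref{LEM_rotation} and Theorem \ref{THE_lower}, $d$ is large. For $f\in L^2[0,1]$ we set
$\hat f(\omega)=\int_0^1f(t)e^{i\omega t}dt$. We also set
\[
V(t)=e^{itH}Ve^{-itH},\qquad \Theta=\diag(\theta_1,\dots,\theta_d),\quad\theta_j=\sqrt d\,V_{jj}.
\]
For a GUE matrix, the $\theta_j$ are independent standard Gaussian variables, independent of the off-diagonal entries.

\subsection{Gaussian estimates}

We use the concentration inequality \cite{Le}. If $Y$ is a centered Gaussian vector whose covariance operator has
norm at most $\kappa$, and $\Phi$ is $1$-Lipschitz, then
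\begin{equation}\label{EQ_conc}
\PP\big(\pm(\Phi(Y)-\E\Phi(Y))\ge s\big)\le e^{-s^2/(2\kappa)}.
\end{equation}
A GUE matrix has $\kappa=1/d$ for the Hilbert--Schmidt norm. We also use that the unit ball of a real normed space of dimension $m$
has an $\varepsilon$-net with at most $(1+2/\varepsilon)^m$ points.

\begin{lemma}[Rotations of a convex function]\label{LEM_rotation}
Let $h:\R^m\to\R$ be convex and $1$-Lipschitz, let $A$ be an antisymmetric matrix, and let $x$ be a standard Gaussian vector.
Then $\E\,(Ax\cdot\nabla h(x))^2\le\|A\|^2$.
\end{lemma}

\begin{proof}
By mollification and Fatou's lemma, we may assume that $h$ is smooth, with bounded derivatives of all positive orders.
Put $F=A^{\mathsf T}\nabla h$ and $Q=\nabla^2h\ge0$. Gaussian integration by parts gives the standard identity
\[
\E\,(x\cdot F-\operatorname{div}F)^2=\E|F|^2+\E\tr\big((DF)^2\big).
\]
Here $DF=A^{\mathsf T}Q$, so $\operatorname{div}F=0$. Moreover,
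$\tr((DF)^2)=\tr((Q^{1/2}AQ^{1/2})^2)\le0$, because $Q^{1/2}AQ^{1/2}$ is antisymmetric. Finally, $|F|\le\|A\|$.
\end{proof}

\subsection{Normalization and regular levels}\label{SEC_norm}

Let $N=\lceil(\ln d)^5\rceil$ and $\mu=1/N$. For the upper bound of Theorem \ref{THE_upper}, measure time in units of
$1/\Delta'$, where $\Delta'=\min(\Delta,NM/\sqrt d)$. The levels in $G_0$ become $1$-separated, and the available amplitude
becomes at least $\mu\sqrt d$. Since $N/\Delta'=\max(N/\Delta,\sqrt d/M)$, it suffices to prove $\tau_M^{(d)}\le CN$ when
\begin{equation}\label{EQ_norm}
\Delta=1,\qquad M=\mu\sqrt d.
\end{equation}
In the rest of this section, in Section \ref{SEC_obs} and in Section \ref{SEC_upper}, we assume \eqref{EQ_norm} and take $V$ to be a GUE matrix.

Remove from $G_0$ the levels at distance less than $1/2$ from a level outside $G_0$. There are at most $\delta_0d$ of them.
For each $k$, the sum of $|\lambda_j-\lambda_k|^{-1}$ over the remaining $j\ne k$ is at most $C\ln d$. By Markov's inequality,
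removing $O(d/\ln d)$ more indices leaves a set $G$ with $|G|\ge(1-3\delta_0)d\ge d/2$ and
\begin{equation}\label{EQ_regular}
\sum_{k\ne j}\frac1{|\lambda_j-\lambda_k|}\le(\ln d)^2\quad(j\in G),\qquad
\sum_{j\in G\setminus\{k\}}\frac1{|\lambda_j-\lambda_k|}\le(\ln d)^2\quad(1\le k\le d).
\end{equation}
Each level in $G$ is at distance at least $1/2$ from all other levels. Let $P_G$ be the projection onto $\CC^G$, and put
\[
\|\xi\|_w=d^{-1/2}\sum_{j\in G}|\xi_j|\ \le\ |P_G\xi|.
\]
A vector is \emph{flat} if its coordinates have modulus $|G|^{-1/2}$ on $G$ and vanish elsewhere.

\begin{lemma}[Large sieve]\label{LEM_sieve}
Let $f_0,\dots,f_{n-1}\in L^2[0,1]$ and $F(\omega,\phi)=\sum_p\hat f_p(\omega)e^{ip\phi}$. Tile
$\R\times\R/2\pi\mathbb Z$ by half-open boxes $Q$ of size $1\times2\pi/n$. Then
$\sum_Q\sup_Q|F|^2\le Cn\sum_p\|f_p\|_2^2$. In particular,
\begin{equation}\label{EQ_sieve}
\sum_{j\in G}|\hat f(\lambda_j-\omega)|^2\le C\|f\|_2^2\qquad(\omega\in\R).
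\end{equation}
\end{lemma}

\begin{proof}
The one-dimensional Sobolev inequality, applied in each variable, gives
\[
\sup_Q|F|^2\le Cn\int_Q\Big(|F|^2+|\partial_\omega F|^2+n^{-2}|\partial_\phi F|^2+n^{-2}|\partial_\omega\partial_\phi F|^2\Big).
\]
Sum over $Q$ and use Plancherel's identity. The case $n=1$ gives \eqref{EQ_sieve}.
\end{proof}

\subsection{Controls on a window of unit length}

The levels outside $G$ may form large clusters, on which a monochromatic field acts strongly. We therefore use controls
with a spread spectrum. A \emph{dyadic interval} is a dyadic subinterval of $[0,1]$ of length at least $1/(2d)$; there are at most
$4d$ of them. Let $\K$ be the set of continuous $f:[0,1]\to[-1,1]$ such that
\[
|\widehat{f1_I}(\lambda_j-\lambda_k)|\le\ln d\,\sqrt{|I|/d}\qquad\text{for all $j,k$ and all dyadic intervals $I$.}
\]
This set is deterministic, convex and symmetric. Put $Z(f)=\sqrt d\int_0^1f(t)V(t)\,dt$, and write the propagator of the
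control $u=Mf$ on $[0,1]$ as $e^{-iH}U(f)$.

\begin{lemma}[Uniform estimates]\label{LEM_uniform}
The following hold on an event $\mathcal E$ of probability at least $1-d^{-2}$.
\begin{enumerate}
\item[(i)] $\|V\|\le3$, $\max_{j,k}|V_{jk}|\le\ln d/\sqrt d$, and $\|\Theta\|_\HS\le2\sqrt d$.
\item[(ii)] $\|\langle\zeta,V(\cdot)\xi\rangle\|_{L^2[0,1]}\le C\|\zeta\|_\infty|\xi|$ for all $\zeta\in\CC^G$ and $\xi\in\CC^d$.
\item[(iii)] $\|Z(f1_I)\|\le C\ln d\,\sqrt{|I|}$ for all $f\in\K$ and all dyadic intervals $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) consists of standard Gaussian tail bounds.

For (ii), fix $\zeta,\xi$ with $\|\zeta\|_\infty\le1$ and $|\xi|\le1$. The norm in question equals
\[
\sup_{\|f\|_2\le1}\Big|\sum_{j,k}\bar\zeta_j\xi_k\hat f(\lambda_j-\lambda_k)V_{jk}\Big|.
\]
Its second moment is $|\zeta|^2|\xi|^2/d\le1$. By \eqref{EQ_sieve}, it is a $C$-Lipschitz function of $V$.
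By \eqref{EQ_conc}, it exceeds a suitable constant with probability at most $e^{-10d}$. Take a union bound over
$1/4$-nets of the two unit balls, which give at most $9^{4d}$ pairs. The expression is a seminorm in each of $\zeta$ and $\xi$, so its supremum is
at most twice its maximum on the nets.

For (iii), fix $I$ and vectors $\zeta,\xi$ of Euclidean norm at most $1$. The variable
$\sup_{f\in\K}|\langle\zeta,Z(f1_I)\xi\rangle|$ has mean at most $\sqrt d\int_I\E|\langle\zeta,V(t)\xi\rangle|\,dt\le|I|$.
By the definition of $\K$, it is $\ln d\sqrt{|I|}$-Lipschitz in $V$. Conclude by the same argument and a union bound over $I$.
\end{proof}

\begin{lemma}[First-order expansion]\label{LEM_expansion}
On $\mathcal E$, for all $f\in\K$, $0\le a\le1$ and unit vectors $\xi$,
\[
\|U(af)-1+ia\mu Z(f)\|\le Ca^2\mu^2(\ln d)^3,\qquad\|U(af)\xi-\xi\|_w\le Ca\mu.
\]
\end{lemma}

\begin{proof}
Let $U_I$ be the propagator of $aMf(t)V(t)$ on $I$, and let $e(I)=\|U_I-1+ia\mu Z(f1_I)\|$. By (iii),
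$a\mu\|Z(f1_I)\|\le\kappa\sqrt{|I|}$ with $\kappa=Ca\mu\ln d$. Number the generations of dyadic intervals $l=1,2,\dots$,
starting from the shortest. We claim that $e(I)\le2l\kappa^2|I|$ in generation $l$.

For $l=1$ we have $|I|\le1/d$, so $e(I)\le\frac12(3a\mu\sqrt d\,|I|)^2\le2\kappa^2|I|$. Suppose that the claim holds for the
two halves $I_1,I_2$ of $I$. Since $2l\kappa\le1$, we get $\|U_{I_s}-1\|\le2\kappa\sqrt{|I|/2}$ for $s=1,2$. Hence
\[
e(I)\le e(I_1)+e(I_2)+\|U_{I_2}-1\|\,\|U_{I_1}-1\|\le2(l+1)\kappa^2|I|.
\]
There are $O(\ln d)$ generations, which proves the first bound. For the second, (ii) gives
$\|Z(f)\xi\|_w=\sup\{d^{-1/2}|\langle\zeta,Z(f)\xi\rangle|:\zeta\in\CC^G,\ \|\zeta\|_\infty\le1\}\le C$.
\end{proof}

\subsection{The effect of a constant field}

\begin{lemma}[Stark phases]\label{LEM_stark}
On $\mathcal E$, we have $\big\|P_G\big(e^{-iN(H+MV)}-e^{-i(NH+\Theta)}\big)\big\|\le C/\ln d$.
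\end{lemma}

\begin{proof}
The entries of $MV$ are bounded by $\beta=\mu\ln d$. Fix $j\in G$. For $z\in\CC^d$ with $\|z\|_\infty\le2\beta$, define
$x(z)$ by $x_j=0$ and $x_k=z_k/(\lambda_j+z_j-\lambda_k)$ for $k\neq j$. Then $|x_k|\le4\beta/|\lambda_j-\lambda_k|$, so
$\|x\|_1\le4\beta(\ln d)^2\le1$ by \eqref{EQ_regular}. The map $z\mapsto MV(e_j+x(z))$ therefore preserves the polydisc
$\|z\|_\infty\le2\beta$ and has a fixed point. At this point, $e_j+x$ is an eigenvector of $H+MV$. Its eigenvalue $\lambda_j+z_j$ is real,
and $|z_j-MV_{jj}|\le4\beta^2(\ln d)^2$.

By \eqref{EQ_regular} and Schur's test, the matrix whose columns are these vectors $x$, for $j\in G$, has norm at most
$4\beta(\ln d)^2$. Since $NMV_{jj}=\theta_j$, it follows that
\[
\big\|\big(e^{iN(H+MV)}-e^{i(NH+\Theta)}\big)P_G\big\|\le8\beta(\ln d)^2+4N\beta^2(\ln d)^2\le C/\ln d.
\]
Take adjoints.
\end{proof}

\section{Observability in the presence of resonances}\label{SEC_obs}

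For $\chi,\xi\in\CC^d$ and real $y\in L^2[0,1]$, define
\[
y_{\chi,\xi}(t)=\sqrt d\,\im\langle\chi,V(t)\xi\rangle,\qquad
h_\K(y)=\sup_{f\in\K}\int_0^1fy,\qquad\Gamma(\chi,\xi)=h_\K(y_{\chi,\xi}).
\]
To first order, $\mu\Gamma(\chi,\xi)$ is the largest increase of $\re\langle\chi,\xi\rangle$ that one window can produce with $f\in\K$.
The function $h_\K$ is a seminorm bounded by the $L^2$ norm. By Lemma \ref{LEM_uniform}(ii), there is an absolute
constant $C_1\ge1$ such that, on $\mathcal E$,
\begin{equation}\label{EQ_lip}
|\Gamma(\chi,\xi)-\Gamma(\chi,\xi')|\le C_1|\xi-\xi'|\qquad\text{for all flat }\chi.
\end{equation}

\subsection{The gain for fixed states}

We have $y_{\chi,\xi}(t)=\sqrt d\tr(XV(t))$, where $X=X(\chi,\xi)=\frac1{2i}(\xi\chi^\dagger-\chi\xi^\dagger)$ satisfies
\begin{equation}\label{EQ_X}
\begin{gathered}
\|X\|_\HS^2=\tfrac12\Big(|\chi|^2|\xi|^2-\re\big(\langle\chi,\xi\rangle^2\big)\Big)\ge\tfrac12|\chi|^2\dist(\xi,\R\chi)^2,\\
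|X_{jk}|^2\le\tfrac12\big(|\xi_j|^2|\chi_k|^2+|\chi_j|^2|\xi_k|^2\big).
\end{gathered}
\end{equation}
For a symmetric set $\mathcal P$ of pairs, let $y^{\mathcal P}$ be the contribution to $y_{\chi,\xi}$ of the entries $V_{jk}$ with
$(j,k)\in\mathcal P$. For deterministic $\chi,\xi$ it is a centered Gaussian process, independent of the other entries. For real $f$,
\begin{equation}\label{EQ_cov}
\E\,y^{\mathcal P}(t)^2=\sum_{\mathcal P}|X_{jk}|^2,\qquad
\E\Big(\int_0^1fy^{\mathcal P}\Big)^2=\sum_{\mathcal P}|X_{jk}|^2|\hat f(\lambda_j-\lambda_k)|^2.
\end{equation}
If $\chi\in\CC^G$, then by \eqref{EQ_sieve} its covariance operator has norm at most $C\|\chi\|_\infty^2|\xi|^2$.

\begin{lemma}\label{LEM_smallball}
Fix $K,\sigma_0>0$. Let $(y_p)_{0\le p<n}$ be a centered Gaussian family of continuous functions on $[0,1]$. Assume that
$\E\,y_p(t)^2=\sigma^2\in[\sigma_0^2,1]$ for all $p,t$, and that the joint covariance operator has norm at most $K/d$.
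Let $(y_p')$ be independent of $(y_p)$. For $d\ge d_0(K,\sigma_0)$,
\[
\PP\Big(\frac1n\sum_ph_\K(y_p+y_p')\le\frac{\sigma^2}4\Big)\le\exp\Big(-\frac{n\sigma^4d}{32K}\Big).
\]
\end{lemma}

\begin{proof}
The real and imaginary parts of $\int_Ie^{i\omega t}\sin y_p(t)\,dt$ are centered, $\sqrt{|I|}$-Lipschitz functions of $y_p$.
By \eqref{EQ_conc} and a union bound over at most $4d^3$ constraints, $\sin y_p\in\K$ with probability $1-o(1)$. Hence
\[
\E\,h_\K(y_p)\ge\E\int_0^1y_p\sin y_p-o(1)=\sigma^2e^{-\sigma^2/2}-o(1)\ge\sigma^2/2.
\]
Condition on $(y_p')$. We have $2h_\K(y_p)\le h_\K(y_p+y_p')+h_\K(-y_p+y_p')$, and $y_p$ is symmetric. The conditional mean of
$h_\K(y_p+y_p')$ is thus at least $\sigma^2/2$. The average over $p$ is $n^{-1/2}$-Lipschitz, so \eqref{EQ_conc} gives the result.
\end{proof}

\subsection{The uniform estimate}

With $n=1$, the probability in Lemma \ref{LEM_smallball} is too large for a union bound over the sphere.
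The Stark phases let us use $n$ windows jointly. Put
\[
D=e^{-i(2NH+\Theta)}=\diag(e^{-i\phi_j}),\qquad\phi_j=2N\lambda_j+\theta_j.
\]

\begin{proposition}\label{PRO_observability}
There are absolute constants $n\in\mathbb N$ and $\delta_0,\eta,\gamma>0$ with the following property. Let $\chi$ be a flat
vector depending only on $\Theta$. On $\mathcal E$, outside an event of probability at most $e^{-cd}$, all unit vectors
$\xi_0,\dots,\xi_{n-1}$ such that
\[
\dist(\xi_0,\R\chi)\ge\tfrac1{10}\quad\text{and}\quad\max_p\|\xi_p-\xi_0\|_w\le\eta
\]
satisfy $\max_p\Gamma(D^p\chi,D^p\xi_p)\ge\gamma$.
\end{proposition}

\begin{proof}
Steps 1 and 3 are carried out conditionally on $\Theta$. The constants are chosen in the order $\rho,\delta,\varepsilon,n,\delta_0,\eta$.

\emph{Step 1: nearly sparse vectors.}
Fix a unit vector $\xi$ with $\dist(\xi,\R\chi)\ge1/10$, and let $\mathcal P$ consist of all off-diagonal pairs. The diagonal contributes at most
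$2/d$ to $\|X\|_\HS^2$, so $\sigma^2\ge1/250$ by \eqref{EQ_X}. Lemma \ref{LEM_smallball} with one function gives
\[
\PP\big(\Gamma(\chi,\xi)\le10^{-3}\big)\le e^{-c_1d}.
\]
Let $\rho=1/(8000C_1)$. Call such a vector $\xi$ \emph{compressible} if it is within $\rho$ of $\CC^S+\R\chi$ for some $S$ with
$|S|\le\delta d$, and \emph{incompressible} otherwise. The set of compressible vectors contains a $4\rho$-net with at most
$\binom d{\lfloor\delta d\rfloor}(3/\rho)^{2\delta d+1}$ points. Fix $\delta\le1/4$ so that this number is at most $e^{c_1d/2}$.
By a union bound and \eqref{EQ_lip}, we get $\Gamma(\chi,\xi)\ge1/2000$ for all compressible $\xi$.

\emph{Step 2: the Stark phases spread the resonant pairs.}
Consider the pairs $j\ne k$ in $G$ whose gap lies in a given half-open unit interval. Each index occurs at most once in each
position, so these pairs split into at most three matchings. Within a matching, the variables $\phi_j-\phi_k$ are independent
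and have bounded density modulo $2\pi$. Apply Hoeffding's inequality and a union bound over at most $nd^2$ boxes.
Outside an event of probability $3nd^2e^{-cd/n^2}$, each box of Lemma \ref{LEM_sieve} contains at most $Cd/n$ of the points
$(\lambda_j-\lambda_k,\phi_j-\phi_k)$. That lemma then gives
\begin{equation}\label{EQ_spread}
\sum_{j\ne k\in G}\Big|\sum_{p<n}\hat f_p(\lambda_j-\lambda_k)e^{ip(\phi_j-\phi_k)}\Big|^2\le Cd\sum_p\|f_p\|_2^2,
\end{equation}
with $C$ independent of $n$. We assume \eqref{EQ_spread} from now on.

\emph{Step 3: spread vectors.}
Let $\delta_0=\min(\delta/8,1/(8n))$. Let $\mathcal X$ be the set of tuples $(\xi_p)_{p<n}$ with the following properties:
$\xi_0$ is incompressible, $|\xi_p|\le2$, and all $\xi_p$ agree outside some set $S'\supset G^c$ with $|S'|\le4\delta_0d$.

Fix such a tuple. Let $S=S'\cup\{j:|\xi_{0,j}|^2>2/(\delta d)\}$, so that $|S|\le\delta d$. Let $\mathcal P$ consist of the
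off-diagonal pairs with both indices outside $S$. On $\mathcal P$, the entries of $X(D^p\chi,D^p\xi_p)$ are those of
$D^pXD^{-p}$, where $X=X(\chi,\xi_0)$. The restriction of $\chi$ to $S^c$ has squared norm at least $1/2$. Applying \eqref{EQ_X} to the
restrictions of $\chi$ and $\xi_0$ gives
\[
\sigma^2=\sum_{\mathcal P}|X_{jk}|^2\ge\frac{\rho^2}4-\frac2d\ge\frac{\rho^2}5,\qquad\max_{\mathcal P}|X_{jk}|^2\le\frac4{\delta d^2}.
\]
As in \eqref{EQ_cov}, the bound \eqref{EQ_spread} shows that the joint covariance operator of the $n$ processes $y^{\mathcal P}_{D^p\chi,D^p\xi_p}$
has norm at most $C/(\delta d)$. Lemma \ref{LEM_smallball} yields
\begin{equation}\label{EQ_tuple}
\PP\Big(\frac1n\sum_p\Gamma(D^p\chi,D^p\xi_p)\le\frac{\rho^2}{20}\Big)\le\exp(-c\,n\rho^4\delta\,d).
\end{equation}

Let $\varepsilon=\rho^2/(80C_1)$. For the distance $\max_p|\xi_p-\xi_p'|$, the set $\mathcal X$ contains an $\varepsilon$-net with at most
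$2^d(C/\varepsilon)^{2d+8n\delta_0d}\le(C/\varepsilon)^{4d}$ points. This bound does not depend on $n$. We can therefore fix $n$ so
that its product with \eqref{EQ_tuple} is at most $e^{-d}$. By \eqref{EQ_lip}, the average in \eqref{EQ_tuple} is then at least
$\gamma:=\rho^2/40$ for every tuple within $\varepsilon$ of $\mathcal X$.

\emph{Step 4: conclusion.}
Let $\eta=\delta_0\varepsilon/n$ and let $(\xi_p)$ be as in the statement. If $\xi_0$ is compressible, use Step 1. Otherwise put
\[
S'=G^c\cup\big\{j\in G:\max_p|\xi_{p,j}-\xi_{0,j}|>\varepsilon/\sqrt d\big\}.
\]
Then $|S'|\le3\delta_0d+n\eta d/\varepsilon=4\delta_0d$. Replacing each $\xi_p$ by $\xi_0$ outside $S'$ moves it by at most
$\varepsilon$ and produces an element of $\mathcal X$. Step 3 applies.
\end{proof}

\section{Time estimates}\label{SEC_time}

\subsection{Lower bounds for arbitrary systems}

\begin{proof}[Proof of Theorem \ref{THE_lower}]
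Identify $\CC^d$ with $\R^{2d}$, and let $x$ be a standard Gaussian vector of $\R^{2d}$. Put
\[
h_t(x)=\sup_u|\langle x,e^{itH}\psi_u(t)\rangle|,\qquad w(t)=\E\,h_t(x).
\]
Each $h_t$ is convex and $1$-Lipschitz. The function $w$ is Lipschitz, and $w(0)=\sqrt{\pi/2}$.

The vector $\xi(t)=e^{itH}\psi_u(t)$ solves $\dot\xi=uA_t\xi$, where $A_t=-iV(t)$ is antisymmetric on $\R^{2d}$ and has norm $\|V\|$.
Hence $\xi(t+s)=\xi(t)+\big(\int_t^{t+s}u\big)A_t\xi(t)+O(s^2)$, uniformly in $u$. By convexity,
\[
h_{t+s}(x)\le\max_\pm h_t(x\pm sMA_tx)+O(s^2|x|).
\]
The function $h_t$ is differentiable almost everywhere. Dominated convergence and Lemma \ref{LEM_rotation} give
\[
\limsup_{s\downarrow0}\frac{w(t+s)-w(t)}s\le M\,\E|A_tx\cdot\nabla h_t(x)|\le M\|V\|.
\]
So $w(T)\le\sqrt{\pi/2}+MT\|V\|$. The left side of \eqref{EQ_overlap} equals $w(T)/\E|x|$, and $\E|x|\ge\sqrt{2d-1}$ because
$\operatorname{Var}|x|\le1$. This proves \eqref{EQ_overlap}.

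Now let $\psi$ be an eigenvector of $H$ and let $T>\tau_M^{(d)}$. Waiting at $\psi$ with $u=0$ only changes the phase. Every target is
therefore reached, up to a phase, at time exactly $T$. The left side of \eqref{EQ_overlap} is then $1$, which gives the bound on $\tau_M^{(d)}$.
\end{proof}

The next bound is a counting estimate in the spirit of \cite{PQSV,LM}. We use it only to show that the last term of
\eqref{EQ_poly} is needed.

\begin{proposition}\label{PRO_bandwidth}
For large $d$ and all $H,V,M$, we have $\tau_M^{(d)}\ge d\,e^{-C\sqrt{\ln d}}/(\|H\|+M\|V\|)$.
\end{proposition}

\begin{proof}
Normalize $\|H\|+M\|V\|=1$ and suppose that $\tau_M^{(d)}<T\le d$. Allow the whole generator to be switched off, so that all
transfers end at time $T$. Let $k=\lceil\sqrt{\log_2d}\,\rceil+3$ and $s=2^{-k}$, and cover $[0,T]$ by $\lceil T/s\rceil$ intervals of length $s$.

On each interval, the Dyson series truncated at order $k$ has error at most $s^{k+1}$. It combines fewer than $2^{k+1}$ words in
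$-iH$ and $-iMV$, with coefficients in $[-1,1]$. Record each coefficient with precision $s^{k+1}2^{-k-1}$. There are at most
$\exp(C(T+1)4^kk^2)$ records. Two controls with the same record give propagators within $6ds^k<1/5$ of each other.

A ball of radius $1/5$ centered on the sphere has normalized measure at most $(9/25)^{d-1}\le e^{1-d}$. The reachable set is the whole
sphere, so $C(T+1)4^kk^2\ge d-1$.
\end{proof}

\subsection{The upper bound}\label{SEC_upper}

We return to the normalization \eqref{EQ_norm}. Let $\chi_*=|G|^{-1/2}\sum_{j\in G}e_j$.

\begin{proposition}[Continuous approximate steering]\label{PRO_approx}
With probability at least $1-2d^{-2}$, there is a unit vector $\chi$ with the following property. On the cap
$\{\psi:|\psi|=1,\ \re\langle\chi,\psi\rangle\ge-1/2\}$ there is a continuous family $\psi\mapsto W_\psi$ of propagators of
\eqref{EQ_system}, of duration at most $CN$, such that $|W_\psi\psi-\chi_*|\le1/5$.
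\end{proposition}

\begin{proof}
\emph{The protocol.}
A \emph{stage} consists of $N$ unit windows, followed by the constant control $u=M$ for a time $N$. A \emph{block} consists of $n$
stages. We use $n_*$ blocks, where $n_*$ is an absolute constant chosen below.

Put $\chi=D^{-nn_*}\chi_*$ and $D_{p,m}=e^{-imH}D^p$. Write the state after $m$ windows of stage $p$ as $D_{p,m}\xi_{p,m}$, with stages
numbered from $0$. Thus $\xi_{0,0}=\psi$, and we must bring $\xi$ close to $\chi$. We work on $\mathcal E$, and assume the conclusion of
Proposition \ref{PRO_observability} for each of the $O(N)$ flat vectors $D_{p,m}\chi$.

\emph{The feedback.}
Fix a window $(p,m)$. Abbreviate $y_\xi=y_{D_{p,m}\chi,D_{p,m}\xi}$ and $\Gamma(\xi)=h_\K(y_\xi)$. Each unit vector with
$\Gamma(\xi)\ge\gamma/2$ has a neighborhood on which a single $f\in\K$ satisfies $\int fy_\xi>\gamma/4$. Since $\K$ is convex, a finite
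partition of unity gives a continuous map $\xi\mapsto f_\xi\in\K$ on the compact set $\{\Gamma\ge\gamma/2\}$, with $\int f_\xi y_\xi\ge\gamma/4$.
We apply the control $Maf_\xi$, where $\xi=\xi_{p,m}$ and
\[
a=a_{p,m}=\min\big(1,(2\Gamma(\xi)/\gamma-1)_+\big).
\]
This control is zero when $\Gamma(\xi)\le\gamma/2$, and it depends continuously on $\xi$. The total propagator $W_\psi$ is
therefore continuous in $\psi$.

\emph{Progress and displacement.}
Let $E=\re\langle\chi,\xi\rangle$. By Lemma \ref{LEM_expansion}, a window increases $E$ by at least
\[
a\mu\gamma/4-Ca^2\mu^2(\ln d)^3\ge a\mu\gamma/5,
\]
and it moves $\xi$ by at most $C_2a\mu$ in the seminorm $\|\cdot\|_w$, with $C_2$ absolute. By Lemma \ref{LEM_stark}, a constant pulse
changes $P_G\xi$, and hence $E$, by $O(1/\ln d)$. The total decrease of $E$ over the protocol is thus $o(1)$.

Suppose that $E\le0.99$ at the start of every window. Since also $E\ge-0.6$, we have $\dist(\xi,\R\chi)=\sqrt{1-E^2}\ge1/10$ at these times.
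Let $\eta_1=\min(1,\eta/(2C_2))$. We claim that
\begin{equation}\label{EQ_activity}
\mu\sum a_{p,m}\ge\eta_1\qquad\text{in every block.}
\end{equation}
If this fails in a block starting at stage $p_0$, then $\sum a_{p,m}<N$ there. So some $m$ satisfies $a_{p,m}<1$ for all $n$ stages $p$ of the
block, that is,
\[
\Gamma(D_{p,m}\chi,D_{p,m}\xi_{p,m})<\gamma\qquad(p_0\le p<p_0+n).
\]
Moreover, $\|\xi_{p,m}-\xi_{p_0,m}\|_w\le C_2\eta_1+o(1)\le\eta$. Diagonal unitary matrices preserve $\|\cdot\|_w$. This contradicts
Proposition \ref{PRO_observability} for the flat vector $D_{p_0,m}\chi$ and the vectors $D_{p_0,m}\xi_{p,m}$.

By \eqref{EQ_activity}, each block increases $E$ by at least $\eta_1\gamma/5-o(1)$. With $n_*=\lceil20/(\eta_1\gamma)\rceil$, this is impossible.
So $E$ exceeds $0.99$ at some point, and it ends above $0.98$. The final vector $\xi$ satisfies $|\xi-\chi|\le1/5$, and applying $D^{nn_*}$
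gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_upper}]
The lower bound follows from Theorem \ref{THE_lower} and $\|V\|\le3$.

For the upper bound, work on the event of Proposition \ref{PRO_approx}. The map $\Phi(\psi)=W_\psi^{-1}\chi_*$ is continuous on the cap, and
$|\Phi(\psi)-\psi|\le1/5$. Let $\psi_0$ be a unit vector with $\re\langle\chi,\psi_0\rangle\ge0$, and let $\Pi$ be the projection onto its
real orthogonal complement. For $x$ in the range of $\Pi$ with $|x|\le1/5$, the vector $\psi(x)=x+\sqrt{1-|x|^2}\,\psi_0$ lies in the cap.
The map
\[
x\mapsto\Pi\big(\psi(x)-\Phi(\psi(x))\big)=x-\Pi\Phi(\psi(x))
\]
sends this ball into itself, so it has a fixed point by Brouwer's theorem. At that point $\Phi(\psi(x))=\pm\psi_0$, and the sign is positive
because $|\Phi(\psi(x))-\psi_0|<2$. Thus $W_{\psi(x)}\psi_0=\chi_*$ exactly.

By linearity, any unit vector $\psi$ can be steered to $e^{i\alpha}\chi_*$ in time at most $CN$, for every $\alpha$ in some closed half-circle.
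The pair $(-H,-V)$ satisfies the same assumptions, with the same set $G$. The inverses of its propagators are propagators of
\eqref{EQ_system}. Hence, with probability at least $1-2d^{-2}$, every unit vector $\varphi$ can be reached from $e^{i\alpha}\chi_*$ in time at most
$CN$, for every $\alpha$ in some closed half-circle.

Two closed half-circles intersect. So $\tau_M^{(d)}\le2CN$ with probability at least $1-4d^{-2}$, and Section \ref{SEC_norm} completes the proof.
\end{proof}

\section{Asymptotic law for a typical target}\label{SEC_law}

We now work under Assumption \ref{ASS_nr}, and $G$ is the set given there. Decreasing $\Delta$ if necessary and rescaling time, we may assume
\[
\Delta=1,\qquad M=\mu\sqrt d,\qquad d^{-2}\le\mu=o(1/d).
\]
Lemmas \ref{LEM_sieve} and \ref{LEM_uniform} still apply, since they use only the separation of $G$. Let $y^o_{\zeta,\xi}$ be the contribution
to $y_{\zeta,\xi}$ of the off-diagonal entries of $V$, so that
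\[
y_{\zeta,\xi}=y^o_{\zeta,\xi}+\im\langle\zeta,\Theta\xi\rangle.
\]
Let $\mathsf g$ be a standard real Gaussian variable, and put $\Psi(\sigma,z)=\E|\sigma\mathsf g+z|$. This function is $1$-Lipschitz in each
variable, and $\Psi(\sigma,z)\ge\Psi(\sigma,0)=\sigma\sqrt{2/\pi}$.

\subsection{The exact gain of a window}

\begin{lemma}\label{LEM_exact}
Fix $K,\varepsilon>0$. Let $\zeta\in\CC^G$ be a unit vector, independent of the off-diagonal entries of $V$, with $\|\zeta\|_\infty\le K/\sqrt d$.
On $\mathcal E$, outside an event of probability at most $e^{-c(K,\varepsilon)d}$, all unit vectors $\xi$ and all real $|z|\le2K$ satisfy
\[
\Big|\int_0^1|y^o_{\zeta,\xi}+z|-\Psi\big(\|X(\zeta,\xi)\|_\HS,z\big)\Big|\le\varepsilon.
\]
\end{lemma}

\begin{proof}
Constants may depend on $K$. Let $\delta>0$ be small. Every unit vector can be written $\xi=b+x$, where $b$ is supported in a set
$S\supset G^c$ with $|S|\le2\delta d$, and $x$ is supported in $S^c$ with $\|x\|_\infty\le(\delta d)^{-1/2}$. Split
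$\zeta=\zeta_S+\zeta'$ according to $S$ and $S^c$. Then
\[
y^o_{\zeta,\xi}=y_1+y_2+y_3,\qquad y_1=y^o_{\zeta,b},\quad y_2=y^o_{\zeta',x},\quad y_3=y^o_{\zeta_S,x}.
\]
Let $\sigma_l^2=\E\,y_l(t)^2$. The processes $y_1$ and $y_2$ are independent, and $\sigma_3\le|\zeta_S|\le C\sqrt\delta$.
The covariance operator of $y_1$ has norm at most $C/d$. Those of $y_2$ and $y_3$ have norm $o(1/d)$ for fixed $\delta$. Indeed, their coefficients
$|X_{jk}|^2$ in \eqref{EQ_cov} are supported in $G\times G$ and bounded by $C/(\delta d^2)$, and each unit interval contains $o(d)$ gaps.

Apply \eqref{EQ_conc} to $\|y_3\|_2$, and to $\int|y_1+y_2+z|$ conditionally on $y_1$. For fixed $(S,b,x,z)$ we obtain
\[
\Big|\int_0^1|y^o_{\zeta,\xi}+z|-\int_0^1\Psi(\sigma_2,y_1+z)\Big|\le C\sqrt\delta,
\]
with failure probability $e^{-R_dd}$, where $R_d\to\infty$. A union bound gives this estimate for all $S$ and all $(b,x,z)$ in a $\delta$-net.

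The second integral depends on $x$ only through $\sigma_2\in[0,1]$. Its mean is $\Psi((\sigma_1^2+\sigma_2^2)^{1/2},z)$. By \eqref{EQ_conc}, it is
within $\varepsilon/2$ of this mean outside an event of probability $2e^{-c\varepsilon^2d}$. A $\delta$-net of the parameters $(S,b,\sigma_2,z)$ has at
most $\exp(C\delta\ln(1/\delta)\,d)$ points, so a union bound applies when $\delta$ is small.

Finally, $(\sigma_1^2+\sigma_2^2)^{1/2}$ is within $C\sqrt\delta$ of $\|X(\zeta,\xi)\|_\HS$. By Lemma \ref{LEM_uniform}(i) and (ii), passing from the nets
to all parameters costs at most $C\delta$. Choose $\delta$ small in terms of $\varepsilon$ and $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THE_sine}]
Here $T=\vartheta\sqrt\pi/\mu$. Fix $\varepsilon>0$. By truncating its large coordinates, we see that with probability tending to one, $e^{iTH}\varphi$ is
within $\varepsilon$ of a unit vector $\chi\in\CC^G$ with $\|\chi\|_\infty\le K/\sqrt d$. The vector $\chi$ depends only on $\varphi$, and $K$ only on $\varepsilon$.

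Apply Lemma \ref{LEM_exact} to the vectors $e^{-imH}e^{is\Theta}\chi$, for integers $0\le m\le T$ and for $s$ in a grid of mesh $d^{-2}$ in
$[-\vartheta\sqrt\pi,\vartheta\sqrt\pi]$. There are polynomially many of them. By Lemma \ref{LEM_uniform}(i), the conclusion extends to all $s$ in this
interval, with $2\varepsilon$ in place of $\varepsilon$. Since $\varphi$ is uniform and independent of $\Theta$, the same grid shows that
$\sup_s|\langle e^{is\Theta}\chi,\psi\rangle|\le2\varepsilon$ with probability tending to one.

Let $\xi_m=e^{imH}\psi_u(m)$ and $f_m(t)=u(m+t)/M$. For every admissible control,
\begin{equation}\label{EQ_step}
\xi_{m+1}=\xi_m-i\mu\sqrt d\int_0^1f_m(t)V(m+t)\xi_m\,dt+O(\mu^2d),
\end{equation}
and $\mu^2d=o(\mu)$. The last incomplete window moves $\xi$ by $o(1)$, and we ignore it.

\emph{Lower bound on the overlap.}
Let $E_m=\re\langle\chi,\xi_m\rangle$. Choose $f_m$ to be the sign of the real-analytic function $t\mapsto\im\langle\chi,V(m+t)\xi_m\rangle$.
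The diagonal of $V$ contributes the constant $z=\im\langle\chi,\Theta\xi_m\rangle$, and $|z|\le2K$. By \eqref{EQ_step}, Lemma \ref{LEM_exact} and \eqref{EQ_X},
\begin{equation}\label{EQ_sub}
E_{m+1}-E_m\ge\mu\Big(\sqrt{(1-E_m^2)/\pi}-3\varepsilon\Big).
\end{equation}

\emph{Upper bound on the overlap.}
Let $u$ be arbitrary. Put
\[
s_m=\frac\mu M\int_m^{\lfloor T\rfloor}u,\qquad\zeta_m=e^{is_m\Theta}\chi,\qquad E_m'=|\langle\zeta_m,\xi_m\rangle|.
\]
The change from $\zeta_m$ to $\zeta_{m+1}$ cancels the diagonal part of \eqref{EQ_step} in the inner product, up to $O(\mu^2d)$.
For a given $m$, multiply the trajectory by a phase so that $\langle\zeta_{m+1},\xi_{m+1}\rangle\ge0$. Then $\im\langle\zeta_m,\xi_m\rangle=o(1)$, so
$\|X(\zeta_m,\xi_m)\|_\HS^2=\frac12(1-E_m'^2)+o(1)$. Lemma \ref{LEM_exact} with $z=0$ gives
\begin{equation}\label{EQ_super}
E_{m+1}'-E_m'\le\mu\Big(\sqrt{(1-E_m'^2)/\pi}+3\varepsilon\Big).
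\end{equation}

Both sequences start within $2\varepsilon$ of $0$, and $\zeta_{\lfloor T\rfloor}=\chi$. Inequalities \eqref{EQ_sub} and \eqref{EQ_super} compare them with
the Euler scheme of step $\mu\to0$ for $\dot E=\sqrt{(1-E^2)/\pi}$, on an interval of length $\vartheta\sqrt\pi$. The right side of this equation is
Lipschitz away from $E=\pm1$. By \eqref{EQ_sub}, the total decrease of $E_m$ is at most $3\varepsilon\vartheta\sqrt\pi$. Letting $d\to\infty$ and then
$\varepsilon\to0$, both bounds tend to $\sin\min(\vartheta,\pi/2)$.
\end{proof}

\subsection{Concluding discussion}

\paragraph{Summary of the scalings.}
For a GUE coupling and a bounded field, the benefit of spreading the spectrum saturates. Once Assumption \ref{ASS_sep} holds at the scale
$M(\ln d)^5/\sqrt d$, the control time is of order $\sqrt d/M$. The spectral variance, the shape of the spectrum and the resonances can
then change it by an absolute factor at most. By Theorem \ref{THE_lower}, no other drift, and no other control operator of comparable norm,
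gives a smaller order.

\paragraph{Physical interpretation.}
The vanishing control times of \cite{CM} cannot be obtained with a fixed field. For every system, they require the coupling strength
$M\|V\|$ to grow faster than $\sqrt d$.

\paragraph{What is left open.}
Theorems \ref{THE_upper} and \ref{THE_sine} use the independence of the GUE entries, and we have not proved them for other isotropic ensembles.
Spectra in which more than a fraction $\delta_0$ of the levels must be discarded to achieve separation are not covered. The constant
$\pi^{3/2}/2$ concerns approximate transfer to a typical target; the constant for the worst pair of states is not determined.

\end{document}
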